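# Convergence of Convex Splitting Runge–Kutta methods for semiconvex gradient flows with a nonsmooth contractive part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convex Splitting Runge–Kutta methods of Shin, Lee and Lee are energy stable when their row difference matrix is positive definite. We prove that this condition and consistency also imply convergence for constant time steps, with no regularity assumption on the solution or on the contractive part of the energy. The energy is a lower semicontinuous semiconvex functional on a Hilbert space, bounded below, whose expansive part has bounded curvature relative to it. The methods need not be algebraically stable. For initial data of finite slope, the order is one if the weights are nonnegative and at least one half in general. For diagonally implicit methods we show that order one is sharp, and that order one half is sharp when a negative weight belongs to a node distinct modulo one from the others. This is the case for the original second and third order methods. We give a three-stage second order method that avoids the loss, and apply the results to the Cahn–Hilliard equation with singular potentials.

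*Keywords:* Gradient flow; Convex splitting; Energy stability; Error estimate; Nonsmooth energy; Cahn–Hilliard equation

## 1. Introduction

Many phase-field models are gradient flows of energies that are not differentiable. Obstacle and logarithmic potentials are standard examples. Such a model is an inclusion in a Hilbert space,

$$-u'(t)\in\partial F(u(t)),\qquad u(0)=\phi^0. \tag{1}$$

The convex splitting method [1,2] writes $F=F_c-F_e$ with convex $F_c$ and $F_e$, and is implicit only in $F_c$. Shin, Lee and Lee [3] extended it to the multistage CSRK-R scheme

$$\phi_i=\phi_0-h\sum_{j=1}^s r_{ij}\big(\operatorname{grad}F_c(\phi_j)-\operatorname{grad}F_e(\phi_{j-1})\big),\qquad i=1,\dots,s, \tag{2}$$

where $h$ is the time step, $\phi_0=\phi^n$ and $\phi^{n+1}=\phi_s$. They proved that the energy decreases for every $h$ if the row difference matrix of $\mathbf R=(r_{ij})$ is positive definite.

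That proof uses only convexity, whereas the accuracy of (2) rests on Taylor expansions. This suggests a question. *If $F_c$ is only convex, so that the stability proof survives and the Taylor expansions do not, does the scheme still compute the gradient flow?* The usual argument for stiff problems does not apply, because the second and third order methods of [3] have negative weights and so are not algebraically stable. There are also consistent, uniquely solvable schemes (2) that converge to a wrong limit (Remark 1).

For the backward Euler method and a convex energy the answer is classical. The error is $O(h)$ for data of finite slope and $O(h^{1/2})$ for data of finite energy; see Rulla [4] and Nochetto, Savaré and Verdi [5]. Matthes and Plazotta [6] proved order one half for BDF2 in metric spaces, and noted the lack of a proven rate for variational Runge–Kutta methods. The Runge–Kutta theory for monotone problems relies on algebraic stability or related properties [7–9].

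For CSRK methods, the closest work is the error analysis in [10], which treats second and third order schemes for $H^{-1}$ flows with particular free energies. Error estimates for energy stable implicit–explicit methods with regular nonlinearities are given in [11,12], and further energy stable multistage schemes are constructed in [13,14]. We know of no convergence theorem for the higher order CSRK-R methods with a general convex $F_c$.

We show that the positive definite condition contains a second a priori estimate. It bounds the stage gradients and their total squared variation, uniformly in the time step. Convergence follows, and the rates depend on the signs of the weights $b_j=r_{sj}$, as shown in Table 1. In particular, the higher order methods of [3] have a lower worst-case order than the first order method.

**Table 1.** Exact order of the worst-case error on $[0,1]$ over convex energies, for consistent lower triangular $\mathbf R$ satisfying the positive definite condition (Theorem 4).

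| Weights | Initial slope $\le1$ | $F(\phi^0)-\inf F\le1$ |
|---|---|---|
| All nonnegative | $h$ | $\sqrt h$ |
| A negative weight at a node distinct modulo one from the others | $\sqrt h$ | $\sqrt{h\log(1/h)}$ |

Section 2 states the conditions on the energy and the method. Section 3 proves the a priori estimate, and Section 4 derives the error bounds. Section 5 shows that they are sharp. Section 6 presents a second order method with nonnegative weights and treats the Cahn–Hilliard equation. Section 7 concludes.

## 2. CSRK-R methods with a nonsmooth contractive part

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $V\subset H$ be a linear subspace with a seminorm $|\cdot|$ induced by a positive semidefinite bilinear form. Let $F_c:H\to(-\infty,+\infty]$ be convex, with nonempty domain $D\subset V$. Let $F_e:V\to\mathbb R$ have a linear directional derivative $F_e'(\psi)$ at each $\psi\in V$. We set $F=F_c-F_e$ on $D$ and $F=+\infty$ elsewhere.

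**Condition 1** *(Admissible splitting). The energy $F$ is lower semicontinuous on $H$ and bounded below. There are $\kappa\ge1$ and $\lambda\ge0$ such that*

$$0\le F_e(\phi)-F_e(\psi)-F_e'(\psi)(\phi-\psi)\le\frac\kappa2|\phi-\psi|^2\qquad(\phi,\psi\in V), \tag{3}$$

$$F-\frac12|\cdot|^2+\frac\lambda2\|\cdot\|^2\ \text{ is convex on }D. \tag{4}$$

If $F_e=0$, then (3) and (4) hold for every convex $F$, with $V=H$, $|\cdot|=0$, $\kappa=1$ and $\lambda=0$. If $F_e$ is convex with an $L_e$-Lipschitz gradient on $H$, they hold with $|\cdot|^2=L_e\|\cdot\|^2$, $\kappa=1$ and $\lambda=2L_e$. The general form is needed for the Cahn–Hilliard equation.

For $\phi\in D$, we write $g\in\partial F(\phi)$ if

$$F(\xi)\ge F(\phi)+\langle g,\xi-\phi\rangle-\frac\lambda2\|\xi-\phi\|^2\qquad(\xi\in D). \tag{5}$$

The functional $F+\frac\lambda2\|\cdot\|^2$ is convex and lower semicontinuous. By [15, Chapter III], for each $\phi^0\in D$ problem (1) has a unique solution $u\in H^1_{\rm loc}([0,\infty);H)$, and $F(u(t))+\int_0^t\|u'\|^2=F(\phi^0)$. We measure the initial data by

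$$E_0=F(\phi^0)-\inf F,\qquad M^2=\inf\{\|g\|^2:g\in\partial F(\phi^0)\}+\lambda E_0.$$

The data have *finite slope* if $M<\infty$.

In this setting, (2) asks for $\phi_i^n\in D$ and $g_i^n\in H$ such that

$$\phi_0^n=\phi^n,\qquad \phi_i^n=\phi^n-h\sum_{j=1}^sr_{ij}g_j^n,\qquad \phi^{n+1}=\phi_s^n, \tag{6}$$

$$F_c(\xi)-F_c(\phi_i^n)-F_e'(\phi_{i-1}^n)(\xi-\phi_i^n)\ge\langle g_i^n,\xi-\phi_i^n\rangle\qquad(\xi\in D). \tag{7}$$

The weights are $b_j=r_{sj}$ and the nodes are $c_i=\sum_jr_{ij}$. The row difference matrix $\widetilde{\mathbf R}$ has entries $\tilde r_{ij}=r_{ij}-r_{i-1,j}$, where $r_{0j}=0$. Its column sums are the $b_j$, and we denote its row sums by $d_i$. We also write

$$F^n=F(\phi^n),\qquad w^n=\sum_jb_jg_j^n=\frac{\phi^n-\phi^{n+1}}h.$$

**Condition 2** *(Consistency and positive definiteness). We have $\sum_jb_j=1$, and the smallest eigenvalue $\sigma$ of $(\widetilde{\mathbf R}+\widetilde{\mathbf R}^T)/2$ is positive.*

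Under this condition $\sum_id_i=1$. If $\mathbf R$ is lower triangular, then $r_{ii}>0$ and each stage minimizes a strictly convex functional, as in [3, Theorem 3]. The solution is then unique, and it exists in the two examples above. Sections 3 and 4 apply to every solution of (6)–(7), whether or not $\mathbf R$ is triangular.

**Remark 1.** Consistency and unique solvability alone do not give convergence. Take $F_e=0$, $\phi^0=0$ and

$$F(x)=\max\{-2,\,x,\,2x\},\qquad \mathbf R=\begin{pmatrix}1&0&0\\-3&1&0\\1&-1&1\end{pmatrix}.$$

For $h\le1$ the stages are $-h,h,0$, with subgradients $1,2,1$. Hence $\phi^n=0$ for all $n$, while $u(t)=-t$ on $[0,2]$.

From now on, $C$ and $c$ denote positive constants that depend only on $\mathbf R$ and $\kappa$.

## 3. Unconditional bounds for the stage gradients

We begin with the remainder in the convex splitting inequality,

$$\delta_i^n=F(\phi_{i-1}^n)-F(\phi_i^n)+\langle g_i^n,\phi_i^n-\phi_{i-1}^n\rangle. \tag{8}$$

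Its nonnegativity is the content of [3, Lemma 1]. It also controls how far $g_i^n$ is from being a subgradient of $F$.

**Lemma 1.** *Under Condition 1, $\delta_i^n\ge0$ and*

$$F(\xi)\ge F(\phi_i^n)+\langle g_i^n,\xi-\phi_i^n\rangle-\frac\lambda2\|\xi-\phi_i^n\|^2-\kappa\delta_i^n\qquad(\xi\in D). \tag{9}$$

**Proof.** Write $\phi,\psi,g,\delta$ for $\phi_i^n,\phi_{i-1}^n,g_i^n,\delta_i^n$. Taking $\xi=\psi$ in (7) gives

$$\delta\ge F_e(\phi)-F_e(\psi)-F_e'(\psi)(\phi-\psi)\ge0. \tag{10}$$

Now let $\xi\in D$, $z=\xi-\phi$ and $\ell=F_e'(\phi)-F_e'(\psi)$. For $0<\theta<1$, (4) gives

$$F(\xi)-F(\phi)\ge\frac{F(\phi+\theta z)-F(\phi)}\theta+\frac{1-\theta}2\big(|z|^2-\lambda\|z\|^2\big).$$

By (7) and (3), the quotient is at least $\langle g,z\rangle-\ell(z)-\kappa\theta|z|^2/2$. Letting $\theta\to0$, we obtain

$$F(\xi)-F(\phi)\ge\langle g,z\rangle-\ell(z)+\frac12|z|^2-\frac\lambda2\|z\|^2.$$

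The two inequalities in (3) also give

$$F_e(\psi)+F_e'(\psi)(\phi-z/\kappa-\psi)\le F_e(\phi-z/\kappa)\le F_e(\phi)-\frac1\kappa F_e'(\phi)z+\frac{|z|^2}{2\kappa}.$$

With (10), this yields $\ell(z)\le\kappa\delta+|z|^2/2$, which proves (9). □

Summing (8) over the stages and using (6) gives the energy law of [3] as an identity:

$$F^n-F^{n+1}=\sum_i\delta_i^n+h\sum_{i,j}\tilde r_{ij}\langle g_i^n,g_j^n\rangle\ \ge\ \sigma h\sum_i\|g_i^n\|^2. \tag{11}$$

Next we move all the inequalities (9) to a common base point. Define

$$B_i^n(\psi)=F(\psi)-F(\phi_i^n)-\langle g_i^n,\psi-\phi_i^n\rangle+\lambda\|\psi-\phi_i^n\|^2+\kappa\delta_i^n,$$

$$\vartheta^n=\sum_i\big(B_i^n(\phi^n)+B_i^n(\phi^{n+1})\big).$$

Each $B_i^n$ is nonnegative by (9) and convex by (4). Thus $B_i^n\le\vartheta^n$ on the segment $[\phi^n,\phi^{n+1}]$. Since $\frac12\|\xi-\phi_i^n\|^2\le\|\xi-\psi\|^2+\|\psi-\phi_i^n\|^2$, inequality (9) implies

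$$F(\xi)\ge F(\psi)+\langle g_i^n,\xi-\psi\rangle-\lambda\|\xi-\psi\|^2-\vartheta^n \tag{12}$$

for all $i$, all $\xi\in D$ and all $\psi\in[\phi^n,\phi^{n+1}]$.

**Theorem 2** *(Unconditional gradient bound). Suppose that Conditions 1 and 2 hold. There is $\rho\in(0,1)$, depending only on $\mathbf R$ and $\kappa$, such that for all $h>0$ and $N\ge1$,*

$$\begin{aligned}&\sum_{n=0}^{N-1}\Big(\sum_i\|g_i^n-w^n\|^2+\frac{\vartheta^n}h\Big)+\sum_{n=1}^{N-1}\|w^n-w^{n-1}\|^2+\|w^{N-1}\|^2\\&\qquad\le C\sum_{n=0}^{N-1}\Big(\frac{\rho^n}h+\lambda\Big)(F^n-F^{n+1}).\end{aligned} \tag{13}$$

*The right-hand side is at most $CM^2$. In particular, $\|g_i^n\|\le CM$ for all $n$ and $i$.*

The proof is modelled on the chain rule for convex functionals [15], by which all subgradients at almost every point of a curve have the same inner product with its velocity. We prove an approximate version with the velocity averaged over about $k$ steps. Its error need not be small for a given $k$, so we sum over dyadic values of $k$, as in Littlewood–Paley theory.

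**Proof.** Multiplying $F_c$, $F_e$, $|\cdot|^2$ and $\lambda$ by $h$ reduces the statement to $h=1$ and leaves $\kappa$ unchanged.

Fix $N$. Set $g_i^n=w^n=0$ outside $0\le n<N$. Accordingly, set $\phi^n=\phi^0$ for $n<0$ and $\phi^n=\phi^N$ for $n>N$. We regard $g_i$ and $w$ as elements of $\ell^2(\mathbb Z;H)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_2$. Let

$$E=F^0-F^N,\qquad \Gamma=\sum_{n=0}^{N-1}\sum_i\delta_i^n,\qquad \Theta=\sum_{n=0}^{N-1}\vartheta^n.$$

By (11),

$$E=\Gamma+\sum_{i,j}\tilde r_{ij}(g_i,g_j),\qquad \|w\|_2^2+\sum_i\|g_i\|_2^2\le CE. \tag{14}$$

Let $(Qw)^n=w^n-w^{n+1}$. For $k\ge1$, put $P_k=(I+kQ)^{-1}$ and $\rho_k=k/(k+1)$. Then $P_k$ and its adjoint are the forward and backward averages

$$(P_kw)^n=(1-\rho_k)\sum_{j\ge0}\rho_k^jw^{n+j},\qquad (P_k^*w)^n=(1-\rho_k)\sum_{j\ge0}\rho_k^jw^{n-j}.$$

We use the quantities

$$X_k=\Gamma+\sum_i\|g_i-P_kw\|_2^2,\qquad Y_k=\sum_i\big|(g_i-w,(P_k-P_k^*)w)\big|,$$

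$$J_k=\sum_{n=0}^{N-1}\rho_k^n(F^n-F^{n+1}),\qquad \omega_k=J_k+k\lambda E+\frac\Theta k+Y_k.$$

In Steps 1 and 2 we write $v=P_kw$, and the constants do not depend on $k$.

*Step 1: an approximate chain rule.* For $0\le n<N$ and $m\ge1$, apply (12) with $(\psi,\xi)=(\phi^n,\phi^{n+m})$ and with $(\psi,\xi)=(\phi^{n+1},\phi^{n+1-m})$. Writing $W_\pm^n=\sum_{j=0}^{m-1}w^{n\pm j}$, we get

$$\langle g_i^n,W_+^n\rangle\ge F^n-F^{n+m}-\lambda\|W_+^n\|^2-\vartheta^n,$$

$$\langle g_i^n,W_-^n\rangle\le F^{n+1-m}-F^{n+1}+\lambda\|W_-^n\|^2+\vartheta^n.$$

Sum over $0\le n<N$. For $0\le l<N$, the nonnegative decrement $F^l-F^{l+1}$ occurs $\min(m,l+1)$ times in the first sum and at most $m$ times in the second. Also $\|W_\pm\|_2\le m\|w\|_2$.

Now multiply by $\pi_m=(1-\rho_k)^2\rho_k^{m-1}$ and sum over $m\ge1$. These weights satisfy

$$\sum_{m>j}\pi_m=(1-\rho_k)\rho_k^j,\qquad \sum_mm\pi_m=1,\qquad \sum_mm^2\pi_m=2k+1,$$

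and hence $\sum_m\pi_m\min(m,l+1)=1-\rho_k^{l+1}$. The result is

$$(g_i,P_kw)\ge E-J_k-Ck\lambda E-\frac\Theta k,\qquad (g_i,P_k^*w)\le E+Ck\lambda E+\frac\Theta k.$$

Since $(w,(P_k-P_k^*)w)=0$, the two left-hand sides differ by at most $Y_k$. Therefore

$$|(g_i,v)-E|\le C\omega_k\qquad(i=1,\dots,s). \tag{15}$$

*Step 2: use of the positive definite condition.* Let $z_i=g_i-v$. Expanding and using (14),

$$\Gamma+\sum_{i,j}\tilde r_{ij}(z_i,z_j)=E-\sum_id_i(g_i,v)-(w-v,v).$$

Here $(w-v,v)=k(Qv,v)=\frac k2\|Qv\|_2^2\ge0$. Condition 2, the identity $\sum_id_i=1$ and (15) give

$$X_k\le C\omega_k. \tag{16}$$

To estimate $\Theta$, let $a_j=\sum_l\tilde r_{jl}g_l$, so that $a_j^n=\phi_{j-1}^n-\phi_j^n$ for $0\le n<N$. By (8),

$$F^n-F(\phi_i^n)-\langle g_i^n,\phi^n-\phi_i^n\rangle=\sum_{j\le i}\big(\delta_j^n+\langle g_j^n-g_i^n,a_j^n\rangle\big),$$

$$F^{n+1}-F(\phi_i^n)-\langle g_i^n,\phi^{n+1}-\phi_i^n\rangle=-\sum_{j>i}\big(\delta_j^n+\langle g_j^n-g_i^n,a_j^n\rangle\big).$$

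Summing over $n$ and $i$, and bounding the terms containing $\lambda$ by (14), we obtain

$$\Theta\le C\Gamma+C\lambda E+\sum_{i,j}|(g_j-g_i,a_j)|.$$

Since $a_j=d_jv+\sum_l\tilde r_{jl}z_l$, we have

$$(g_j-g_i,a_j)=d_j\big[(g_j,v)-(g_i,v)\big]+\sum_l\tilde r_{jl}(z_j-z_i,z_l).$$

By (15) and (16), this is at most $C\omega_k$ in absolute value. Thus $X_k+\Theta\le C_1\omega_k$, with $C_1\ge1$ depending only on $\mathbf R$ and $\kappa$. For $k\ge k_0:=2C_1$ the term $\Theta/k$ can be absorbed, and

$$X_k+\Theta\le2C_1(J_k+k\lambda E+Y_k). \tag{17}$$

*Step 3: summation over dyadic scales.* Let $q\ge1$ be an integer to be chosen. Put

$$K=2^qk_0,\qquad \mathcal K=\{k_0,2k_0,\dots,K\},\qquad X_*=\min_{k\in\mathcal K}X_k.$$

Under the Fourier transform in $n$, the operator $Q$ becomes multiplication by $\zeta=1-e^{\mathrm i\theta}$, and $\operatorname{Re}\zeta\ge0$. The multiplier of $P_k-P_k^*$ therefore has modulus

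$$\frac{2k|\operatorname{Im}\zeta|}{|1+k\zeta|^2}\le2\min\Big\{k|\zeta|,\frac1{k|\zeta|}\Big\}.$$

Summing the geometric series, the total over $k\in\mathcal K$ is at most

$$8\min\{1,K|\zeta|\}\le16\Big|\frac{K\zeta}{1+K\zeta}\Big|.$$

The last fraction is the multiplier of $I-P_K$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\sum_{k\in\mathcal K}Y_k\le16\,\|w-P_Kw\|_2\sum_i\|g_i-w\|_2.$$

For every $k$ we have $w-P_kw=\sum_jb_j(g_j-P_kw)$, and so

$$\|w-P_kw\|_2^2+\sum_i\|g_i-w\|_2^2\le CX_k. \tag{18}$$

It follows that $\sum_{k\in\mathcal K}Y_k\le C_2\sqrt{X_KX_*}$, where $C_2$ does not depend on $q$.

Sum (17) over $\mathcal K$ and use $J_k\le J_K$. This gives

$$qX_*+X_K+\Theta\le2C_1(q+1)(J_K+K\lambda E)+2C_1C_2\sqrt{X_KX_*}.$$

The last term is at most $X_K+C_1^2C_2^2X_*$. We fix $q\ge1+C_1^2C_2^2$ and set $\rho=\rho_K$. Then

$$X_*+\Theta\le C(J_K+\lambda E).$$

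Since $kQP_kw=w-P_kw$ and $\|Q\|\le2$, we also have $\|Qw\|_2\le3\|w-P_kw\|_2$. The quantity $\|Qw\|_2^2$ bounds the last two terms on the left of (13). Using (18) with the minimizing $k$ now proves (13).

*Step 4: the bound by $M^2$.* Let $g\in\partial F(\phi^0)$ and $1\le j\le N$. By (11), $\|\phi^j-\phi^0\|^2\le Cj(F^0-F^j)$. Hence (5) gives

$$F^0-F^j\le C\|g\|\sqrt{j(F^0-F^j)}+C\lambda jE_0.$$

Thus $F^0-F^j\le CjM^2$, and in particular $F^n-F^{n+1}\le C(n+1)M^2$. Since $\sum_n(n+1)\rho^n<\infty$, we conclude that $J_K+\lambda E\le CM^2$. The bound on $g_i^n$ follows from (13) with $N=n+1$. □

## 4. Convergence of CSRK-R

Let $U$ be the piecewise linear function with $U(nh)=\phi^n$, and let

$$\nu=\sum_i\max\{-b_i,0\}.$$

Thus $\nu=0$ exactly when all weights are nonnegative. With Theorem 2 available, we can compare $U$ and $u$ by the variational inequality argument of [5].

**Theorem 3** *(Uniform error estimates). Suppose that Conditions 1 and 2 hold. Let $\phi^0\in D$, $h>0$, $N\ge1$ and $T=Nh$. Then*

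$$\max_{0\le t\le T}\|U(t)-u(t)\|\le Ce^{2\lambda T}\sqrt{E_0h}\,\big(1+\nu\sqrt{1+\log N}\big). \tag{19}$$

*If the data have finite slope, then also*

$$\max_{0\le t\le T}\|U(t)-u(t)\|\le Ce^{2\lambda T}M\big(h+\nu\sqrt{Th}\big). \tag{20}$$

**Proof.** Let $b_i^\pm=\max\{\pm b_i,0\}$ and $Z_n=(\sum_i\|g_i^n-w^n\|^2)^{1/2}$. The vector $\bar g^n=(1+\nu)^{-1}\sum_ib_i^+g_i^n$ is a convex combination of the stage gradients, so it satisfies (12). Moreover,

$$\|w^n-\bar g^n\|=\Big\|\sum_ib_i^-(\bar g^n-g_i^n)\Big\|\le2\nu Z_n.$$

Put $\chi=U-u$. For almost every $t\in(nh,(n+1)h)$, inequalities (12) and (5) give

$$F(u)\ge F(U)-\langle\bar g^n,\chi\rangle-\lambda\|\chi\|^2-\vartheta^n,$$

$$F(U)\ge F(u)-\langle u',\chi\rangle-\frac\lambda2\|\chi\|^2.$$

Adding them and using $\chi'=-w^n-u'$, we find

$$\frac d{dt}\|\chi\|^2\le3\lambda\|\chi\|^2+2\vartheta^n+4\nu Z_n\|\chi\|.$$

Let $I_1=h\sum_{n<N}\vartheta^n$, $I_2=h\sum_{n<N}Z_n$ and $A=\max_{t\le T}e^{-3\lambda t/2}\|\chi(t)\|$. Integration gives $A^2\le2I_1+4\nu I_2A$. Hence

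$$A\le\sqrt{2I_1}+4\nu I_2. \tag{21}$$

By Theorem 2, $I_1\le Ch^2M^2$ and $I_2\le Ch\sqrt N\,M$. This proves (20).

For general $\phi^0\in D$, (13) gives $I_1\le Ch(1+\lambda T)E_0$. Apply (13) to the solution started from each of $\phi^0,\dots,\phi^{N-1}$ and ending at $\phi^N$, and add the results. We obtain

$$\sum_{n=0}^{N-1}(n+1)Z_n^2\le C\Big(\frac1{(1-\rho)h}+\lambda N\Big)E_0\le\frac{C(1+\lambda T)E_0}h.$$

The Cauchy–Schwarz inequality then gives $I_2^2\le Ch(1+\lambda T)E_0(1+\log N)$. Since $1+\lambda T\le e^{\lambda T}$, (19) follows from (21). □

**Remark 2.** The constants do not depend on the dimension or on any upper bound for the curvature of $F_c$. The proof does not give useful numerical values for them, because $K$ is exponentially large in $C_1^2C_2^2$.

## 5. Sharpness of the convergence rates

In this section $F_e=0$, $\lambda=0$ and $h=1/N$. Let $\mathcal W_M(h)$ be the supremum of $\max_{n\le N}\|\phi^n-u(nh)\|$ over all Hilbert spaces, all convex lower semicontinuous energies bounded below, and all data with $M\le1$. Define $\mathcal W_E(h)$ in the same way with $E_0\le1$. We write $f\asymp g$ if $cg\le f\le Cg$.

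**Condition 3** *(Isolated negative weight). There is an index $p$ such that $b_p<0$ and $c_p-c_j\notin\mathbb Z$ for every $j\ne p$.*

**Theorem 4** *(Worst-case errors). Let $\mathbf R$ be lower triangular and satisfy Condition 2. For all sufficiently large $N$, the following hold.*

*(a) If all weights are nonnegative, then $\mathcal W_M(h)\asymp h$ and $\mathcal W_E(h)\asymp\sqrt h$.*

*(b) If Condition 3 holds, then $\mathcal W_M(h)\asymp\sqrt h$ and $\mathcal W_E(h)\asymp\sqrt{h\log(1/h)}$. The lower bounds hold already at $t=1$, for smooth convex energies on $\mathbb R^2$ that depend on $h$.*

For (b) we prescribe the gradients at the stages and then construct a convex energy that has these gradients. Such constructions are familiar from convex interpolation [16] and from the study of Runge–Kutta contractivity [17]. Here every stage gradient has a positive second component, and the negative weight makes these components cancel.

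**Proof.** The upper bounds follow from Theorem 3. For the lower bounds, consider any problem solved with $N$ steps of size one, and let $\mathrm{err}$ be its error at one of these steps. Replace $F$ by $a^2NF(\cdot/a)$, $\phi^0$ by $a\phi^0$, and the step size by $1/N$. This multiplies $\mathrm{err}$, $M$ and $E_0$ by $a$, $aN$ and $a^2N$, respectively. Hence

$$\mathcal W_M(h)\ge h\,\frac{\mathrm{err}}M,\qquad \mathcal W_E(h)\ge\sqrt h\,\frac{\mathrm{err}}{\sqrt{E_0}}. \tag{22}$$

For $F(x)=\mu x^2/2$ and $\phi^0=1$, the value $\phi^1$ is a rational function of $\mu$. It therefore differs from $e^{-\mu}$ for some $\mu>0$, and (22) proves (a).

To prove (b), let $L\ge L_0$ and $N\ge L^2$, where $L_0$ is a sufficiently large constant depending only on $\mathbf R$.

*Step 1: the first coordinate.* Starting from $x^0=L$, define

$$x_i^n=x^n+\sum_j\frac{r_{ij}}{x_j^n},\qquad x^{n+1}=x_s^n.$$

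This is the scheme for the energy $-\log x$. If $x^n\ge L$, the right-hand side maps the cube $\max_j|x_j^n-x^n|\le1$ into itself, so it has a fixed point there. This fixed point satisfies $x_i^n=x^n+c_i/x^n+O((x^n)^{-3})$, and hence

$$(x_i^n)^2=(x^n)^2+2c_i+O(L^{-2}).$$

Since $c_s=1$, the construction continues for all $n$, and $L^2+n\le(x^n)^2\le L^2+3n$.

Label the stages by $\alpha=(n,i)$ with $0\le n<N$ and $1\le i\le s$, and put $t_\alpha=n+c_i$. Then $x_\alpha^2\asymp L^2+n$. For $\beta=(m,j)$,

$$x_\alpha^2-x_\beta^2=2(t_\alpha-t_\beta)+O\big((1+|n-m|)L^{-2}\big).$$

There are finitely many nodes, so $|t_\alpha-t_\beta|\ge c(1+|n-m|)$ whenever $t_\alpha\ne t_\beta$. For large $L_0$, it follows that

$$|x_\alpha^2-x_\beta^2|\ge c\qquad\text{if }t_\alpha\ne t_\beta. \tag{23}$$

*Step 2: the second coordinate.* For a parameter $0<\tau\le1$, define

$$\eta_i^n=\frac\tau{L^2+2(n+c_i)}\quad(i\ne p),\qquad \eta_p^n=\frac1{|b_p|}\sum_{i\ne p}b_i\eta_i^n,\qquad y_i^n=-\sum_jr_{ij}\eta_j^n.$$

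Then $y_s^n=-\sum_ib_i\eta_i^n=0$. Since $\sum_{i\ne p}b_i=1+|b_p|$,

$$\eta_p^n=\frac\tau{L^2+2n}\Big(\frac{1+|b_p|}{|b_p|}+O(L^{-2})\Big).$$

Thus, for every $\alpha$,

$$\eta_\alpha\asymp\tau x_\alpha^{-2},\qquad |y_\alpha|\le C\tau x_\alpha^{-2}. \tag{24}$$

If $t_\alpha=t_\beta$ and $\alpha\ne\beta$, Condition 3 shows that neither stage has index $p$. Hence $t_\alpha=t_\beta$ implies $\eta_\alpha=\eta_\beta$.

*Step 3: the energy.* Consider the affine functions

$$\ell_\alpha(x,y)=-\log x_\alpha+1-\frac x{x_\alpha}+\eta_\alpha y.$$

With $z=x_\alpha/x_\beta$, we have

$$(\ell_\alpha-\ell_\beta)(x_\alpha,y_\alpha)=(z-1-\log z)+(\eta_\alpha-\eta_\beta)y_\alpha. \tag{25}$$

For small $\tau$, this is positive unless $\ell_\alpha=\ell_\beta$. There are three cases.

- If $t_\alpha=t_\beta$, the second term vanishes, and the first is positive unless $x_\alpha=x_\beta$.
- If $t_\alpha\ne t_\beta$ and $1/2\le z\le2$, the first term is at least $(z-1)^2/8\ge cx_\alpha^{-4}$ by (23). The second has modulus at most $C\tau^2x_\alpha^{-4}$ by (24).
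- If $z\notin[1/2,2]$, the first term is at least $\log2-1/2>0$. The second has modulus at most $C\tau^2$.

Fix such a $\tau$, independent of $L$ and $N$, and small enough that $|\eta_\alpha y_\alpha|<1$. Let $X=\max_\alpha x_\alpha$ and

$$G=\max\big\{-\log X-1,\ \max_\alpha\ell_\alpha\big\}.$$

This function is convex and bounded below, and it equals $\ell_\alpha$ near $(x_\alpha,y_\alpha)$. Let $F$ be its convolution with a smooth probability density of sufficiently small support. Then $F$ is smooth and convex, and

$$|F-G|\le L^{-2},\qquad \nabla F(x_\alpha,y_\alpha)=(-1/x_\alpha,\ \eta_\alpha).$$

By construction and uniqueness, the numerical solution from $\phi^0=(L,0)$ has stages $(x_\alpha,y_\alpha)$. In particular, $\phi^N=(x^N,0)$.

*Step 4: the exact solution.* By (24), the gradients of all affine pieces of $G$ lie in a convex set of the form

$$\{(\gamma_1,\gamma_2):\ \|\gamma\|\le C/L,\quad \gamma_2\ge c\|\gamma\|^2\}.$$

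Every gradient of $F$ lies in this set as well. Therefore $M\le C/L$, and comparing second coordinates gives

$$\|\phi^N-u(N)\|\ge\int_0^N\partial_yF(u)\,dt\ge c\int_0^N\|u'\|^2dt=c\big(F(\phi^0)-F(u(N))\big). \tag{26}$$

It remains to estimate the energy loss. Put $\bar x=\sqrt{L^2+N}\le X$, $\xi=(\bar x,0)$ and $\Lambda=\log(1+N/L^2)\ge\log2$. Integrating $\frac12\frac d{dt}\|u-\xi\|^2\le F(\xi)-F(u)$ and using the decay of $F(u)$, we get

$$F(u(N))\le F(\xi)+\frac{(\bar x-L)^2}{2N}=F(\xi)+\frac{\bar x-L}{2(\bar x+L)}\le F(\xi)+\frac\Lambda8.$$

The last step uses $(z-1)/(z+1)\le\frac12\log z$ for $z\ge1$.

Each $\ell_\alpha(\cdot,0)$ is a tangent line of $-\log x$, so $G(x,0)\le-\log x$ for $0<x\le X$. The tangent at $x^1$ gives $G(L,0)\ge-\log x^1\ge-\log L-\frac32L^{-2}$. Consequently,

$$F(\phi^0)-F(u(N))\ge\frac38\Lambda-4L^{-2}\ge\frac\Lambda4,\qquad E_0\le\log\frac XL+1+2L^{-2}\le C\Lambda.$$

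By (26), the error at step $N$ satisfies

$$\frac{\mathrm{err}}M\ge cL\Lambda,\qquad \frac{\mathrm{err}}{\sqrt{E_0}}\ge c\sqrt\Lambda.$$

Take $L=\sqrt N$ in the first inequality and $L=L_0$ in the second. Then (22) proves (b). □

**Remark 3.** In case (b), a single energy already excludes every order above one half. For each large $j$, take the example with $N=L^2=2^j$ and rescale it with $a=2^{-j/2}/j$. Translate it so that its initial point and its infimum are zero. Its Lipschitz constant is then at most $C/j$, and its initial energy is at most $C/j^2$. The orthogonal sum of these examples is a nonnegative Lipschitz convex energy on $\ell^2$. The flow and the scheme act on each summand separately. For $h=2^{-j}$, the error at $t=1$ is therefore at least $c\sqrt h/\log(1/h)$.

**Remark 4.** Theorem 4 classifies all lower triangular methods satisfying Condition 2 whose nodes are distinct modulo one. The restriction on the nodes in (b) cannot simply be removed. The matrix with rows $(1,0)$ and $(-1,2)$ satisfies Condition 2 and has a negative weight, but it reduces to backward Euler when $F_e=0$.

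## 6. Examples

### 6.1. Methods of second and third order

The second order method in [3, Eq. (34)] has nodes $(\frac23,\frac1{12},1)$ and $b_1=-\frac13$. The third order method in [3, Eq. (35)] has nodes $(\frac12,1,\frac12,\frac34,\frac25,1)$ and $b_4=-\frac{4556}{10725}$. Both satisfy Conditions 2 and 3. They converge for every admissible splitting, and their worst-case order for data of finite slope is exactly one half.

At second order, this loss can be avoided without adding a stage. Consider

$$\mathbf R=\begin{pmatrix}\frac58&0&0\\[2pt]-\frac14&\frac12&0\\[2pt]0&\frac23&\frac13\end{pmatrix},\qquad \widetilde{\mathbf R}+\widetilde{\mathbf R}^T=\begin{pmatrix}\frac54&-\frac78&\frac14\\[2pt]-\frac78&1&\frac16\\[2pt]\frac14&\frac16&\frac23\end{pmatrix}. \tag{27}$$

The leading principal minors of the second matrix are $\frac54$, $\frac{31}{64}$ and $\frac{11}{72}$, so it is positive definite. The nodes are $(\frac58,\frac14,1)$. With $c_0=0$, the second order conditions of [3, Table 1] hold:

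$$\sum_ib_i=1,\qquad \sum_ib_ic_i=\frac16+\frac13=\frac12,\qquad \sum_ib_ic_{i-1}=\frac5{12}+\frac1{12}=\frac12.$$

Thus (27) is unconditionally energy stable and has classical order two. Since $\nu=0$, it also attains the rates of backward Euler for every admissible splitting.

### 6.2. Cahn–Hilliard equation with singular potentials

Let $\Omega$ be a bounded Lipschitz domain. Let $W:\mathbb R\to(-\infty,+\infty]$ be convex and lower semicontinuous, with $W(z)-z^2/2$ bounded below. This covers the quartic, logarithmic and double obstacle potentials.

Fix a mean value $m$ with $W(m)<\infty$, and write the order parameter as $m+\phi$. Let $H$ be the dual of the space of $H^1(\Omega)$ functions of zero mean, with the usual $H^{-1}$ norm. Let $V$ be the space of $L^2(\Omega)$ functions of zero mean, with $|\cdot|=\|\cdot\|_{L^2}$. We use the splitting

$$F_c(\phi)=\int_\Omega\Big(\frac{\epsilon^2}2|\nabla\phi|^2+W(m+\phi)\Big)d\mathbf x,\qquad F_e(\phi)=\frac12\int_\Omega(m+\phi)^2d\mathbf x,$$

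with $F_c=+\infty$ outside $H^1(\Omega)$.

The energy is bounded below, and its sublevel sets are bounded in $H^1$. Rellich's theorem and Fatou's lemma show that it is lower semicontinuous on $H$. Inequality (3) holds with $\kappa=1$. Property (4) holds with $\lambda=\epsilon^{-2}$, because

$$\|\phi\|_{L^2}^2\le\|\nabla\phi\|_{L^2}\|\phi\|\le\frac{\epsilon^2}2\|\nabla\phi\|_{L^2}^2+\frac1{2\epsilon^2}\|\phi\|^2.$$

For lower triangular $\mathbf R$ satisfying Condition 2, each stage minimizes a strictly convex, coercive and lower semicontinuous functional on the $H^1$ functions of zero mean. The scheme is therefore uniquely solvable.

Theorems 2 and 3 now apply, with constants $C$ independent of $W$, $\Omega$ and $\epsilon$. For example, for data of finite slope the method (27) satisfies

$$\max_{nh\le T}\|\phi^n-u(nh)\|_{H^{-1}}\le Ce^{2T/\epsilon^2}Mh$$

for every $h>0$. The stage chemical potentials $\mu_i^n$ satisfy $g_i^n=-\Delta\mu_i^n$, so Theorem 2 also gives $\|\nabla\mu_i^n\|_{L^2}\le CM$. This bound holds for all times and all step sizes, for every method satisfying Condition 2.

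## 7. Conclusions

The positive definite condition was introduced to guarantee energy decay. For consistent methods and admissible splittings, it also bounds the stage gradients and forces convergence when the contractive part is only convex. The signs of the weights, which the energy stability proof does not restrict, then affect the rate. An isolated negative weight reduces the worst-case order of a diagonally implicit method from one to one half, while the second order method (27) retains order one.

We have not determined the exact rate for methods with negative weights that fail Condition 3, and we have not treated variable time steps. It would also be useful to find a third order CSRK-R method with nonnegative weights and few stages.
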